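# ON THE SUPER-LINEAR CONVERGENCE OF THE REGULARIZED STRUCTURE-EXPLOITING PSB METHOD FOR COMPACT INITIAL ERRORS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the regularized structure-exploiting Powell-Symmetric-Broyden (RSE-PSB) method of Kuess and Walther in Hilbert spaces, for problems with Lipschitz derivatives and a boundedly invertible Hessian at the minimizer. They prove local Q-super-linear convergence, without a rate, for a small Hilbert-Schmidt initial error. First, for every null sequence bounding the singular values of the initial error, we determine the worst-case local error after $k$ steps, up to a constant factor in the exponent. The bound is dimension-free and holds for Q-linearly convergent runs with geometrically bounded regularization parameters. The matching examples depend on $k$. Second, we treat their globalized algorithm with a compact initial error of arbitrary size. Suppose that the objective is strongly convex or that the iterates accumulate at the minimizer, and that the angle parameter is below an explicit threshold. Then the successful steps converge Q-super-linearly if the logarithms of the two factors controlling the regularization parameter have an irrational ratio. For every rational ratio we give a counterexample.

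2020 *Mathematics Subject Classification.* 49M15, 90C53, 65J15.
*Key words and phrases.* Quasi-Newton methods, singular values, worst-case rates, globalization.

## 1. Introduction

An operator equation $F(x)=y^\delta$ between real Hilbert spaces $X$ and $Y$ is commonly treated by minimizing $J(x)=\frac12\|F(x)-y^\delta\|^2$. The Hessian splits as $J''=C+Z$, where
$$C(x)=F'(x)^*F'(x),\qquad Z(x)=(F''(x)(\cdot))^*(F(x)-y^\delta).$$
The RSE-PSB method of Kuess and Walther [9] keeps $C$ and approximates $Z$ by self-adjoint operators $A_k$. It computes
$$B_ks_k=-J'(x_k),\qquad B_k=C(x_k)+A_k+\alpha_kI,\qquad x_{k+1}=x_k+s_k,\tag{1.1}$$
and obtains $A_{k+1}$ by the PSB update of $A_k$ with the step $s_k$ and
$$y_k=(F'(x_{k+1})-F'(x_k))^*(F(x_{k+1})-y^\delta).\tag{1.2}$$

Their main result [9, Theorem 3.8] is local Q-super-linear convergence to a minimizer $x^*$. It requires that the initial error $E_0=A_0-Z(x^*)$ is small and Hilbert-Schmidt, that Lipschitz conditions hold in the Hilbert-Schmidt norm, and that $\alpha_{k+1}=O(\|x_k-x^*\|)$. Two questions remain.

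- How fast is the convergence, and how does the speed depend on $E_0$?
- Is the globalized algorithm of [9] super-linearly convergent? Its parameters $\alpha_k$ decay at most geometrically, so the local theorem does not apply to it.

**Related Work.** The local theory of the PSB update goes back to Broyden, Dennis and Moré [2]. Powell [13] proved super-linear convergence of a finite dimensional trust-region version, and Laumen [11] studied the structured update in Hilbert spaces. The insights that a compact initial error suffices for secant methods, and that its singular values govern the speed, are due to Griewank [4, 5]; see also [8]. We claim no novelty for this qualitative principle.

Explicit rates of the form $\exp(-ck\log k)$ for the convex Broyden class were obtained in [6, 14]. In the recent comparison [10, Table 1], this is still the best rate for BFGS with the ordinary secant pair. The faster rates listed there use Hessian information and deteriorate with the dimension.

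Among our tools, log-determinant potentials are familiar from [3, 14]. Prescribed Quasi-Newton trajectories are realized by bump functions in, e.g., [12]. The globalization in [9] is based on [7], and the finite length argument in Section 5 follows [1].

**Contribution.** For a non-increasing null sequence $\sigma=(\sigma_n)_{n\ge1}$, put $\lambda_n=\log_+(1/\sigma_n)\in[0,\infty]$ and define
$$R_\sigma(1)=1,\qquad R_\sigma(k)=k\min_{1\le n<k}\Big(\lceil k/n\rceil+\min\{\lambda_n,R_\sigma(n)\}\Big).\tag{1.3}$$
Our first result concerns Q-linearly convergent runs with geometrically bounded $\alpha_k$, at a minimizer with boundedly invertible Hessian (Assumptions 3.1). If the singular values of $E_0$ are bounded by $\sigma$, then the worst-case error after $k$ steps lies between
$$\exp(-c_2R_\sigma(k))\qquad\text{and}\qquad\exp(-c_1R_\sigma(k))$$
times the initial error (Theorems 3.5 and 4.1). The constants do not depend on $k$, on $\sigma$ or on the dimension, and no Hilbert-Schmidt condition is needed. For example, $R_\sigma(k)$ has order $k\log k$ for algebraic decay of $\sigma$ and order $k^{3/2}$ for geometric decay.

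Our second result removes the smallness of $E_0$ and the a priori condition on $\alpha_k$. The globalized algorithm multiplies $\alpha_k$ by $\theta<1$ after a successful step and by $\Theta>1$ otherwise. Assume strong convexity or accumulation at a minimizer with boundedly invertible Hessian, and an angle parameter below an explicit threshold. Then Q-super-linear convergence of the successful steps is guaranteed for all compact $E_0$ if and only if $\log\Theta/\log\theta$ is irrational (Theorem 5.1 and Proposition 5.2). The choice $\theta=1/2$, $\Theta=4$ used in [9] is rational.

**Structure of the paper.** Section 2 introduces a potential for the PSB update. Section 3 proves the local rate, and Section 4 shows that it is sharp. Section 5 treats the globalized algorithm, and Section 6 concludes.

## 2. The PSB update in Hilbert spaces

We write $(x\otimes y)z=\langle y,z\rangle x$ and denote by $P_u$ the orthogonal projector onto $u^\perp$. For a unit vector $u$, set
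$$D(u,g)=g\otimes u+u\otimes g-\langle g,u\rangle\,u\otimes u.$$
This operator is self-adjoint, has rank at most two, and has norm at most $2\|g\|$.

With $u=s/\|s\|$, the PSB update of a self-adjoint operator $A$ is $A_+=A+D(u,(y-As)/\|s\|)$. It is the only self-adjoint operator with $A_+s=y$ and $P_uA_+P_u=P_uAP_u$. Since $E-P_uEP_u=D(u,Eu)$ for self-adjoint $E$, every self-adjoint $Z$ satisfies
$$A_+-Z=P_u(A-Z)P_u+D\big(u,(y-Zs)/\|s\|\big).\tag{2.1}$$

**Definition 2.1.** Let $E$ be compact and self-adjoint with singular values $\sigma_n(E)$, let $\|u\|=1$, and let $\tau>0$. We define
$$\Phi_\tau(E)=\sum_n\log_+\frac{\sigma_n(E)}\tau,\qquad S_\tau(E)=\tau\max\{|E|,\tau\}^{-1},\qquad\Gamma_\tau(E,u)=-\log\|S_\tau(E)u\|,$$
where $S_\tau(E)$ is given by the functional calculus.

Note that $\|S_\tau(E)\|\le1$ and $\|S_\tau(E)E\|\le\tau$. Let $u'$ be the component of $u$ in the spectral subspace $|E|\ge2\tau$. Then $\|S_\tau(E)u\|^2\le1-\frac34\|u'\|^2$, and hence
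$$\Gamma_\tau(E,u)\ge\tfrac38\|u'\|^2,\qquad\|Eu\|\le\|E\|\|u'\|+2\tau.\tag{2.2}$$

**Lemma 2.2** (Bounded deterioration of the potential). *If $\Delta$ is self-adjoint of rank at most two, then*
$$\Phi_\tau(P_uEP_u+\Delta)\le\Phi_\tau(E)-\Gamma_\tau(E,u)+2\log(1+\|\Delta\|/\tau).$$

*Proof.* By scaling, let $\tau=1$. Put $T=S_1(E)^{-2}$, so that $T\succeq I$ and $T\succeq E^2$. Let $V_1\subset u^\perp$ be the spectral subspace $|P_uEP_u|>1$. Let $V$ be a finite dimensional space containing $u$, $V_1$ and the range of $T-I$. Then $V$ is invariant under $T$.

Denote compressions by subscripts. For $x\in V_1$ we have $\|P_uEP_ux\|^2\le\langle x,Tx\rangle$. Eigenvalue interlacing together with $T\succeq I$, followed by Cramer's rule, gives
$$e^{2\Phi_1(P_uEP_u)}\le\det T_{V_1}\le\det T_{V\cap u^\perp}=\langle u,T^{-1}u\rangle\det T_V=e^{2\Phi_1(E)-2\Gamma_1(E,u)}.$$

The operator $\Delta$ is a sum of at most two self-adjoint rank-one operators of norm at most $\|\Delta\|$. It remains to bound the effect of adding one such operator $\Delta'$ to a compact self-adjoint $E'$. On the spectral subspace $W$ where $|E'+\Delta'|>1$, we have
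$$e^{\Phi_1(E'+\Delta')}=\big|\det E'_W+\operatorname{tr}(\operatorname{adj}(E'_W)\Delta'_W)\big|\le e^{\Phi_1(E')}(1+\|\Delta'\|).$$
Here we used that $|\det E'_W|$ and $\|\operatorname{adj}E'_W\|$ are products of singular values of a compression of $E'$. □

**Corollary 2.3.** *Let $E_0$ be compact and self-adjoint, and let $E_{k+1}=P_{u_k}E_kP_{u_k}+\Delta_k$ with unit vectors $u_k$, operators $\Delta_k$ as above and $\sum\|\Delta_k\|<\infty$. Then, for all $m$ and $\tau$,*
$$\Phi_\tau(E_m)+\sum_{k<m}\Gamma_\tau(E_k,u_k)\le\Phi_\tau(E_0)+2\sum_k\log(1+\|\Delta_k\|/\tau)<\infty.\tag{2.3}$$
*Moreover, $\|E_ku_k\|\to0$ and $\|E_{k+1}-E_k\|\to0$.*

*Proof.* Summation gives (2.3). Since $\|E_k\|$ is bounded, (2.2) yields $\limsup\|E_ku_k\|\le2\tau$ for every $\tau>0$. Finally, $\|E_{k+1}-E_k\|\le2\|E_ku_k\|+\|\Delta_k\|$. □

A single step with $\|Eu\|\gg\tau$ may reduce the potential very little. The next lemma gives a fixed reduction over two steps, provided that the second direction is correlated with $Eu$.

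**Lemma 2.4** (Two-step decrease). *Let $0<\omega\le1$, and let $E_+=P_uEP_u+\Delta$ with $\Delta$ as above and $\|\Delta\|\le\tau$. Suppose that $d=\|Eu\|\ge48\tau/\omega^2$ and that the unit vector $u_+$ satisfies $\langle u_+,Eu\rangle\ge\omega d$. Then*
$$\Gamma_\tau(E,u)+\Gamma_\tau(E_+,u_+)\ge\omega^4/1000.$$

*Proof.* If $\|u'\|\ge\omega^2/16$, the claim follows from (2.2). Otherwise put $w=Eu/d$, $u''=u-u'$ and $m=\|u'\|^2$. Then $\|Eu''\|\le2\tau$ and $|\langle w,u\rangle|\le\|u'\|+2\tau/d$. From $P_uu'=(1-m)u-u''$ we obtain
$$E_+u'/d-w=-mP_uw-\langle w,u\rangle u-P_uEu''/d+\Delta u'/d.$$
This vector has norm at most $2\|u'\|+5\tau/d$. Hence
$$\|S_\tau(E_+)w\|\le2\|u'\|+6\tau/d\le\omega^2/4.$$
Splitting $u_+$ along $w$ and $w^\perp$ gives $\|S_\tau(E_+)u_+\|\le\omega^2/4+\sqrt{1-\omega^2}\le1-\omega^2/4$, which proves the claim. □

## 3. The local rate of the RSE-PSB method

Let $U\subset X$ be open and convex, and let $F\in C^2(U,Y)$. We write
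$$e_k=x_k-x^*,\quad H=J''(x^*),\quad E_k=A_k-Z(x^*),\quad u_k=s_k/\|s_k\|,\quad\kappa=\|H\|\|H^{-1}\|.$$
A run that reaches $x^*$ stops, and all its later errors are zero.

**Assumptions 3.1.**

- **A1** On $U$, the derivative $F'$ is bounded and Lipschitz continuous, and $J''$ is Lipschitz continuous.
- **A2** The point $x^*\in U$ is a local minimizer of $J$, and $H$ is boundedly invertible.
- **A3** The operator $E_0$ is compact and self-adjoint.
- **A4** The run is well defined in $U$. There are $\nu\in(0,1)$ and $\beta>0$ such that $\|e_0\|,\|E_0\|\le\beta$, and for all $k$, $\|e_{k+1}\|\le\nu\|e_k\|$ and $0\le\alpha_k\le\beta\nu^k$.

In this section, constants depend only on the bounds in A1 and on $\|H\|$, $\|H^{-1}\|$, $\nu$ and $\beta$, unless stated otherwise. The letter $c$ denotes a generic constant.

By (1.2), $y_k=J'(x_{k+1})-J'(x_k)-F'(x_k)^*(F(x_{k+1})-F(x_k))$. Writing both differences as integrals and using A1, we obtain for every $x\in U$
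$$\|y_k-Z(x)s_k\|\le c\max\{\|x_k-x\|,\|x_{k+1}-x\|\}\,\|s_k\|.\tag{3.1}$$
Thus (2.1) and (1.1) give
$$E_{k+1}=P_{u_k}E_kP_{u_k}+\Delta_k,\qquad\|\Delta_k\|\le c\max\{\|e_k\|,\|e_{k+1}\|\},\tag{3.2}$$
$$\|He_{k+1}+(E_k+\alpha_kI)s_k\|\le c\|e_k\|(\|e_k\|+\|s_k\|),\tag{3.3}$$
where $\Delta_k$ is self-adjoint of rank at most two. These estimates do not use A4.

**Remark 3.2.** Given A1, A2 and $\nu$, every run with $\|e_0\|,\|E_0\|\le\beta$ and $0\le\alpha_k\le\beta\nu^k$ satisfies A4 if $\beta$ is small. Indeed, induction with (3.2) gives $\|B_k-H\|=O(\beta)$. Then $e_{k+1}=B_k^{-1}\big((B_k-H)e_k+He_k-J'(x_k)\big)$ has norm $O(\beta)\|e_k\|$.

Assumptions 3.1 also cover the setting of [9, Theorem 3.8]. There the run is Q-linearly convergent, condition (3.24) of [9] gives $\alpha_{k+1}=O(\|e_k\|)$, and condition (3.29) of [9] gives $\|B_0^{-1}\|\|B_0-H\|<1/2$, hence A2. We drop the standing assumption of [9] that $J''$ is compact, since together with A2 it forces $\dim X<\infty$. For ill-posed problems, A2 should be read as a condition on a discretization or on a Tikhonov functional with fixed parameter.

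**Lemma 3.3** (The rate function). *Let $\varphi=(1+\sqrt5)/2$.*

1. *The quotient $R_\sigma(k)/k$ is non-decreasing and lies in $[1,2k]$. Moreover, $R_\sigma(k)\le ck^\varphi$ with an absolute constant $c$.*
2. *If $\sigma_n=n^{-a}$ with $a>0$, then $R_\sigma(k)\asymp k\log k$ for $k\ge2$.*
3. *If $\sigma_n=\exp(-n^a)$ with $a>0$, then $R_\sigma(k)\asymp k^{1+b/(1+b)}$, where $b=\min\{a,\varphi\}$.*

*Proof.* (1) When $k\ge2$ is replaced by $k+1$ in (1.3), the old terms of the minimum do not decrease. The new term is $2+\min\{\lambda_k,R_\sigma(k)\}$. It is at least $R_\sigma(k)/k$, because $R_\sigma(k)/k\le2+\lambda_{k-1}$. Also $R_\sigma(2)/2\ge2$, and the choice $n=1$ gives the bound $2k$.

For large $k$, take $n=\lceil k^{2-\varphi}/4\rceil\le k^{2-\varphi}/2$. Since $(2-\varphi)\varphi=\varphi-1$, induction gives $R_\sigma(k)\le(8+c/2)k^\varphi$. This is at most $ck^\varphi$ if $c\ge16$, and we enlarge $c$ to cover small $k$.

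(2) For the upper bound, take $n=k-1$. For the lower bound, use $R_\sigma(n)\ge n$ and distinguish $n\le\sqrt k$ from $n>\sqrt k$.

(3) We have $1+b/(1+b)\ge b$ and $k/n+n^b\ge k^{b/(1+b)}$, so the lower bound follows by induction. For the upper bound, take $n=\lfloor k^{1/(1+a)}\rfloor$ if $a<\varphi$, and use (1) otherwise. □

Put $q_k=\|e_{k+1}\|/\|e_k\|$ and $\Lambda_k=\log(\|e_0\|/\|e_k\|)$. We first count the slow steps.

**Proposition 3.4.** *Under Assumptions 3.1, there are $c_0\ge1$ and $\tau_0\in(0,1/e]$ such that for $0<\tau\le\tau_0$,*
$$\#\{k:q_k>c_0\tau\}\le c_0\Big(\log\frac1\tau+\Phi_\tau(E_0)+\sum_k\log\big(1+c_0e^{-\Lambda_k}/\tau\big)\Big).\tag{3.4}$$

*Proof.* Put $h=\|H^{-1}\|$, $\omega=1/(8\kappa)$, $d_k=\|E_ku_k\|$ and $\Gamma_k=\Gamma_\tau(E_k,u_k)$. By A4 and (3.2), $\|E_k\|\le c$ and $(1-\nu)\|e_k\|\le\|s_k\|\le2\|e_k\|$. After the first $c\log(1/\tau)$ indices, (3.2) and (3.3) therefore give
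$$\|\Delta_k\|\le\tau,\qquad\|He_{k+1}+E_ks_k\|\le\tau\|s_k\|,\qquad q_k\le2h(d_k+\tau).\tag{3.5}$$
Consider such an index with $q_k>c_0\tau$, where $c_0\ge2h(1+48/\omega^2)$. Then $d_k\ge48\tau/\omega^2$, and step $k+1$ exists. We show that $\Gamma_k+\Gamma_{k+1}$ is bounded below by a positive constant.

Suppose first that $q_{k+1}>1/(2\kappa)$. Then $d_{k+1}\ge1/(4h\kappa)-\tau$. For $\tau_0\le1/(24h\kappa)$, the bound follows from (2.2) and $\|E_{k+1}\|\le c$.

Otherwise put $g=He_{k+1}$. Since $H\succeq h^{-1}I$,
$$\langle-g,s_{k+1}\rangle=\langle g,e_{k+1}-e_{k+2}\rangle\ge\frac{\|g\|\|e_{k+1}\|}{2\kappa}\ge2\omega\|g\|\|s_{k+1}\|.$$
By (3.5), the unit vectors $-g/\|g\|$ and $E_ku_k/d_k$ differ by at most $2\tau/d_k\le\omega$. Hence Lemma 2.4 applies with $u_+=u_{k+1}$.

Each $\Gamma_j$ is used at most twice. Thus (2.3) and $\|\Delta_k\|\le ce^{-\Lambda_k}$ yield (3.4), after enlarging $c_0$. □

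**Theorem 3.5** (Local rate of the RSE-PSB method). *Let Assumptions 3.1 hold, and let $\sigma_n(E_0)\le\sigma_n$ for a non-increasing null sequence $\sigma$. Then $x_k\to x^*$ Q-super-linearly, and*
$$\|x_k-x^*\|\le\exp(-c_1R_\sigma(k))\,\|x_0-x^*\|\qquad\text{for all }k\ge1.$$
*The constant $c_1>0$ does not depend on $\sigma$ or on $\dim X$.*

*Proof.* The right-hand side of (3.4) is finite for every $\tau$, so $q_k\to0$.

Let $L\ge L_0:=\max\{2\log c_0,\log(1/\tau_0)\}$ and $\tau=e^{-L}$. Suppose that $\lambda_n\ge L$ and $\Lambda_n\ge L$. Then $\Phi_\tau(E_0)\le n\log_+(\beta/\tau)$, and the sum in (3.4) is at most $n\log(1+c_0/\tau)+c_0/(1-\nu)$. Hence there is $\bar c\ge1$ with
$$\#\{j:q_j>e^{-L/2}\}\le\bar c\,nL.\tag{3.6}$$

Fix an integer $M\ge8$ with $2L_0/M\le\log(1/\nu)$, and put $c_1=1/(6\bar cM^2)$. We prove $\Lambda_k\ge c_1R_\sigma(k)$ by induction on $k$, and may assume $e_k\ne0$. Set
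$$m=R_\sigma(k)/k,\qquad L=m/(12\bar cM),$$
so that $c_1R_\sigma(k)=2kL/M$. If $L<L_0$, the claim follows from $\Lambda_k\ge k\log(1/\nu)$. This covers $k=1$.

If $L\ge L_0$, then $m\ge12M$. Put $n_0=\lceil4k/m\rceil$ and $n=Mn_0$. Since $m\le2k$, we have $n\le6Mk/m\le k/2$. Also $\lceil k/n_0\rceil\le m/2$, so (1.3) forces $\lambda_{n_0}\ge m/2$ and $R_\sigma(n_0)\ge m/2$. Therefore $\lambda_n\ge L$. The induction hypothesis and Lemma 3.3 give
$$\Lambda_n\ge c_1R_\sigma(n)\ge c_1MR_\sigma(n_0)\ge L.$$
By (3.6), at most $\bar cnL\le k/2$ of the factors $q_j$ exceed $e^{-L/2}$, and all are below one. Hence $\Lambda_k\ge kL/4\ge2kL/M$. □

For algebraic decay, the constant in the exponent can be made explicit.

**Corollary 3.6.** *Let Assumptions 3.1 hold, and let $\sigma_n(E_0)\le bn^{-a}$ with $a,b>0$. Then $\|e_k\|\le(c/k)^{ak}\|e_0\|$, where $c$ also depends on $a$ and $b$.*

*Proof.* Comparison with an integral gives $\Phi_\tau(E_0)\le a(b/\tau)^{1/a}$. The other terms in (3.4) are $O(\log^2(1/\tau))$. Hence the $j$-th largest of the factors $q_k$ is at most $(c/j)^a$. Multiply these bounds and use $k!\ge(k/e)^k$. □

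**Remark 3.7.** The two terms of the inner minimum in (1.3) describe the initial error and the errors created by the nonlinearity. Their effects do not separate. Let $\sigma_n=1$ for $n\le m$ and $\sigma_n=0$ otherwise, with $m\ge2$, and let $k=m^5$. Then $R_\sigma(m^2)\le m^3$ and hence $R_\sigma(k)\le2k^{8/5}$. Keeping only $\lambda_n$ in (1.3) would give $k^{9/5}$. Keeping only $R_\sigma(n)$ would give at least $k^\varphi$. Both exponents exceed $8/5$.

## 4. Sharpness of the local rate

**Theorem 4.1** (Lower bound). *Let $0<\xi\le1/40$. There is $c_2=c_2(\xi)$ with the following property. For every non-increasing null sequence $\sigma$ and every $k\ge1$, there are a zero-residual problem on $\ell^2$ and a run of the RSE-PSB method such that:*

- *Assumptions 3.1 hold with absolute constants, and $\alpha_j=\|e_j\|^2$;*
- *$\|e_0\|=\xi$, $\|E_0\|\le\xi$, and $\sigma_n(E_0)\le\sigma_n$ for all $n$;*
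- *$\|e_k\|\ge\exp(-c_2R_\sigma(k))$.*

We build slow runs for quadratic objectives backwards in time. We then show that a small perturbation of one such run can create the error operator for a longer one. Interpolation turns the result into a least squares problem.

Let $X=\ell^2(\mathbb N;\mathbb R^4)$ and $H=H_0\oplus H_0\oplus\cdots$, where
$$H_0=\begin{pmatrix}1&1&0&0\\1&2&1&0\\0&1&2&1\\0&0&1&2\end{pmatrix}.$$
This matrix is positive definite, has four distinct eigenvalues, and satisfies $\operatorname{tr}H_0^{-1}=10$. Thus $\frac1{10}I\preceq H\preceq4I$. We write $b_1,\dots,b_4$ for the standard basis of a block. An *$N$-block space* is an $H$-invariant subspace on which $H$ is unitarily equivalent to $N$ copies of $H_0$.

**Definition 4.2.** A *pseudo-run* is a finite or infinite sequence of points with $0<\|x_k\|\le1/8$ and self-adjoint operators $A_k$ such that, with $s_k=x_{k+1}-x_k$ and $P_k=P_{s_k}$,

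- **P1** $\|x_{k+1}\|\le\frac12\|x_k\|$,
- **P2** $P_kA_{k+1}P_k=P_kA_kP_k$,
- **P3** $\|A_{k+1}s_k\|\le\|x_{k+1}\|^5$,
- **P4** $\|A_ks_k+Hx_{k+1}\|\le\|x_k\|^3$.

A *stage of length $K$* is a pseudo-run $(x_k,A_k)_{k=0}^K$ supported in an $N$-block space, with $K\ge64N$, $\|A_0\|\le1$, $A_{k+1}=P_kA_kP_k$ and $A_K=0$, for which P1 and P4 hold with halved right-hand sides.

For instance, $x_k=\xi^{4^k}b_1$ and $A_k=0$ define a *trivial stage* of any length $K\ge64$.

The next lemma holds in any Hilbert space and for any self-adjoint $H$ with $\frac1{10}I\preceq H\preceq4I$.

**Lemma 4.3** (Interpolation). *Let $(x_k,A_k)$ be as in Definition 4.2, but without P4. If the sequence is finite, append the point $0$. Suppose that numbers $\alpha_k\ge0$ satisfy*
$$\|(A_k+\alpha_kI)s_k+Hx_{k+1}\|\le3\|x_k\|^3.\tag{4.1}$$
*Then there is $F:X\to X\times\mathbb R$ such that, with $y^\delta=0$, the sequence satisfies (1.1) and the PSB update with (1.2). The map $F''$ is Lipschitz continuous with an absolute constant, and $F(0)=0$, $F''(0)=0$, $J''(0)=H$.*

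*Proof.* Let $\chi$ be a fixed smooth radial function that equals one near zero and vanishes for $\|x\|\ge1/4$. With sums restricted to non-zero points, define
$$w_k=-\sum_{j\ge k}\frac{A_{j+1}s_j}{\|x_{j+1}\|^3},\qquad H^{1/2}h_k=-(A_k+\alpha_kI)s_k-Hx_{k+1}-\big(\langle w_k,s_k\rangle+\|x_k\|^3\big)w_k,$$
$$F(x)=(H^{1/2}x,0)+\sum_k\chi\Big(\frac{x-x_k}{\|x_k\|}\Big)\Big(h_k,\ \|x_k\|^3+\langle w_k,x-x_k\rangle\Big).$$
The supports are disjoint by P1. Moreover, $\|w_k\|\le\|x_k\|^2$ and $\|h_k\|=O(\|x_k\|^3)$. So the $i$-th derivative of the $k$-th summand is $O(\|x_k\|^{3-i})$ for $i\le3$. This proves the smoothness statement and the values at zero. Finally,
$$C(x_k)=H+w_k\otimes w_k,\qquad J'(x_k)=Hx_k+H^{1/2}h_k+\|x_k\|^3w_k,$$
which gives (1.1). We also have $y_k=\|x_{k+1}\|^3(w_{k+1}-w_k)=A_{k+1}s_k$. With P2, this identifies $A_{k+1}$ as the PSB update. □

To construct stages, we use *moves*
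$$(z,E)\mapsto(z^+,E^+)=\big(u+tz,\ E+tD(u,Hz)\big),\qquad u\in\ker E,\quad\|u\|=1,\quad0<|t|\le\tfrac18.$$
A move is a PSB step read backwards. Indeed, the step $s=-u$ leads from $z^+$ to $tz$, and it satisfies $E^+s+H(tz)=0$ and $P_uE^+P_u=E$.

Starting from $(b_1,0)$, all vectors $z$ have norms in $[\frac34,\frac54]$. Reversing a sequence of moves and rescaling its points thus gives a sequence with zero left-hand side in P4 and last operator zero. Its ratios of consecutive norms lie in $[\frac35|t|,\frac53|t|]$.

Suppose that $E$ acts on a finite dimensional space containing $Hz$, with kernel $\mathbb Ru$ and pseudo-inverse $G$ there. Put
$$\gamma=\langle Hz,GHz\rangle,\qquad w=u-tGHz,\qquad\varsigma=t\langle Hz,u\rangle-t^2\gamma.$$
Direct calculation gives $E^+w=\varsigma u$ and $E^+G=I-u\otimes w$. Consequently,
$$(E^+)^{-1}=G+\varsigma^{-1}w\otimes w\qquad\text{if }\varsigma\ne0.\tag{4.2}$$
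For $t=t_*:=\langle Hz,u\rangle/\gamma$, the operator $E^+$ has kernel $\mathbb Rw$ and pseudo-inverse $P_wGP_w$. We call this the *critical move*. It is described by the map
$$\mathcal T(z,u,G)=\big(u+t_*z,\ w/\|w\|,\ P_wGP_w\big).$$

**Lemma 4.4** (One block). *There is an absolute $\varepsilon_0>0$ such that the following holds for all integers $\ell\ge1$ and all $0<\varepsilon\le\varepsilon_0^\ell$. From $(b_1,0)$ in $\mathbb R^4$, one can perform moves with $u=b_2$ and $u=b_3$, then $\ell$ critical moves, and then a move with $t=t_*/2$. All parameters satisfy $\varepsilon^3\le|t|\le\varepsilon$. From the second move on, $\gamma\ge1$ and $\|G\|\le\varepsilon^{-3}$. The final operator $E_\circ$ is invertible, with $\|E_\circ^{-1}\|\le\varepsilon^{-3}$.*

*Proof.* The first move, with $t=\varepsilon$, gives $z=b_2+\varepsilon b_1$ and $E=\varepsilon\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$ on $\operatorname{span}(b_1,b_2)$. Thus
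$$Hz=(1+\varepsilon,2+\varepsilon,1,0),\qquad\varepsilon GHz=(1,1+\varepsilon,0,0),\qquad\varepsilon\gamma=(1+\varepsilon)(3+\varepsilon).$$
For the second move take $t=(1-\varepsilon)/\gamma$, so that $\varsigma=\varepsilon t$. Apply (4.2) on $\operatorname{span}(b_1,b_2,b_3)$. The new kernel in $\mathbb R^4$ is $\mathbb Rb_4$, and
$$(z,u,\varepsilon^2G)=(b_3,\ b_4,\ \tfrac13v\otimes v)+O(\varepsilon),\qquad v=(1,1,-3,0).$$

In the variables $(z,u,\mu G)$, the critical move is a map $\mathcal T_\mu$. It has the same formulas as $\mathcal T$, except that its first component is $u+\mu t_*z$. We first follow the orbit of the above limit triple under $\mathcal T_0$.

Let $u,\hat u$ be an orthonormal basis of $\Pi=\operatorname{span}(v,b_4)$, and let $\omega>0$. Suppose that $\Pi\cap(Hz)^\perp$ is a line that is neither parallel nor orthogonal to $u$. At $(z,u,\omega\,\hat u\otimes\hat u)$ we then have $\gamma>0$ and $t_*\ne0$, and
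$$\mathcal T_0(z,u,\omega\,\hat u\otimes\hat u)=\big(u,\ u_+,\ \omega\langle u,u_+\rangle^2\,\hat u_+\otimes\hat u_+\big).$$
Here $u_+$ spans that line, and $u_+,\hat u_+$ is again an orthonormal basis of $\Pi$.

We have $Hb_3=(0,1,2,1)$, $\langle v,Hv\rangle=17$, $\langle v,Hb_4\rangle=-3$ and $\langle b_4,Hb_4\rangle=2$. The successive directions $u$ are therefore
$$b_4,\qquad v+5b_4,\qquad2v+3b_4,\qquad7v-2b_4,$$
repeated periodically. Cyclically consecutive vectors in this list are not parallel, and their inner products are $5$, $37$, $148$ and $-2$. Hence the limit orbit $(z_j,u_j,\omega_j\hat u_j\otimes\hat u_j)$ exists for all $j$. The triples $(z_j,u_j,\hat u_j\otimes\hat u_j)$ and the ratios $\omega_{j+1}/\omega_j\in(0,1)$ take finitely many values, and $\omega_0=11/3$.

Put $\mu_j=\varepsilon^2/\omega_j\le c^j\varepsilon^2$. Let $d_j$ be the distance of $(z,u,\mu_jG)$, after $j$ critical moves, from $(z_j,u_j,\hat u_j\otimes\hat u_j)$. Near these finitely many points and $\mu=0$, the map $\mathcal T_\mu$ is smooth in its arguments and in $\mu$. So $d_{j+1}\le c(d_j+\mu_j)$ as long as $d_j$ and $\mu_j$ are small. It follows that $d_j\le c^{j+1}\varepsilon$ with a larger absolute constant $c$.

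For small $\varepsilon_0$, all $d_j$ with $j\le\ell$ are therefore small, and $\varepsilon^2/4\le\mu_j\le\varepsilon^{3/2}$. In the original variables, $|t_*|\asymp\mu_j$ and $\gamma\asymp\|G\|\asymp\mu_j^{-1}$. The last move has $\varsigma=\langle Hz,u\rangle^2/(4\gamma)\asymp\mu_\ell$ and $\|w\|=O(1)$. With (4.2), this proves all claims. □

**Proposition 4.5** (Long stages). *Let $N\ge1$ and $\ell\ge64$ be integers, and let $L\ge\ell$. Every $N$-block space contains a stage of length $K\ge N\ell$, with any prescribed $\|x_0\|\in(0,1/8]$, such that*
$$\|A_0\|\le e^{-L},\qquad\log(\|x_0\|/\|x_K\|)\le cN\ell L,$$
*where $c$ is absolute.*

*Proof.* Take $\varepsilon=\varepsilon_0^L$, decreasing $\varepsilon_0$ if necessary. We add one block at a time. On the sum $W_j$ of the first $j$ blocks, we use the norm
$$|x|_j=\sum_{a\le j}2^{j-a}\|x_a\|\ge\|x\|,$$
where $x_a$ is the component in block $a$, and the induced operator norm.

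We claim that moves lead from $(b_1,0)$ to a state $(z',E')$ in $W_j$ with
$$|z'|_j\le2,\qquad E'=E_\circ\oplus\dots\oplus E_\circ+\sum_{i\le j}\Xi_i.\tag{4.3}$$
Here $\Xi_i$ is a finite sum of operators $x\otimes y$ with $x,y\in W_i$ and $\sum|x|_i|y|_i\le\varepsilon^4$. For $j=1$ this is Lemma 4.4.

Assume (4.3). The restriction of $\Xi_i$ to block $a\le i$ has induced norm at most $4^{a-i}\varepsilon^4$, and $\Xi_i$ vanishes on later blocks. The induced norm of an operator is the maximum of the norms of its restrictions to the blocks. Hence $\sum\Xi_i$ has induced norm at most $2\varepsilon^4$. By the Neumann series, $E'^{-1}$ has induced norm at most $2\varepsilon^{-3}$.

In block $j+1$, first make the move with $u=b_1$ and $t=\delta:=\varepsilon^{M\ell}$, where $M$ is a large absolute constant. Then make the first two moves of Lemma 4.4 with unchanged parameters. They are admissible because $H_0$ is tridiagonal. Continue with $\ell$ critical moves in $W_{j+1}$ and one move with $t=t_*/2$.

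We compare this sequence with the reference states $(z,E'\oplus E)$, where $(z,E)$ runs through the states of Lemma 4.4 in the new block. After the first three moves, the states differ by $O(\delta)$. Both operators annihilate $b_4$. By the Neumann series on $b_4^\perp$, both have kernel $\mathbb Rb_4$, and their pseudo-inverses differ by $O(\varepsilon^{-6}\delta)$.

The map $\mathcal T$ and the function $t_*$ consist of a fixed number of bounded multilinear operations and of divisions by $\gamma$ and $\|w\|$. Along the reference, these denominators are at least one and all arguments are bounded by $2\varepsilon^{-3}$. Hence there is an absolute $m$ such that both maps are $\varepsilon^{-m}$-Lipschitz within distance $\varepsilon^m$ of the reference.

For large $M$, all moves are thus defined, and their data $t,u,z$ differ from the reference by at most $\varepsilon^6$. The operator $\Xi_{j+1}$ consists of $\delta D(b_1,Hz')$ and the differences of the terms $tD(u,Hz)$. Its dyads have total size $O(\ell\varepsilon^6)\le\varepsilon^4$. This proves (4.3) for $j+1$.

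After $N$ blocks, reverse the moves and rescale. The norm of a self-adjoint matrix is its spectral radius, which is bounded by any induced norm. Therefore
$$\|A_0\|\le\|E_\circ\|+2\varepsilon^4=O(\ell\varepsilon)\le e^{-L}.$$
Each block contributes at least $\ell$ steps, and it contributes $O(\ell\log(1/\varepsilon))$ to $\log(\|x_0\|/\|x_K\|)$. □

**Lemma 4.6** (Creation of a new error). *Let $(z_k,E_k)_{k=0}^K$ be a stage in an $N$-block space $V$, and put $\zeta=\|z_K\|$. Let $W\perp V$ be a $\lfloor K/4\rfloor$-block space, and let $1\le N'\le\lceil K/16\rceil$. Then there are an $N'$-block space $V'\subset W$ and a self-adjoint $A^\circ$ vanishing on $V'$ with the following property.*

*For every $z'\in V'$ with $\|z'\|=\zeta^4$ and every self-adjoint $E'$ on $V'$ with $\|E'\|\le\zeta^{66}$, some pseudo-run in $V\oplus W$ leads from $(z_0,E_0)$ to $(z',A^\circ+E')$.*

*Proof.* We use $\zeta\le4^{-K}$ and $K\ge64$ throughout. Let $p_0,\dots,p_{K-1}$ be an orthonormal basis of $W$, padded with zeros. Put
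$$\eta=\zeta^{22},\qquad\bar s_k=z_{k+1}-z_k,\qquad x_k=z_k+\eta\sum_{j<k}p_j.$$
Then $s_k=\bar s_k+\eta p_k$ and $\sum\|s_k\|\le1$. Set $Q_k=P_{k-1}\cdots P_0$, $Q=Q_K$ and $A^\circ=QE_0Q^*$. Since $\|P_k-P_{\bar s_k}\|\le\eta/\zeta$, we have
$$\|Q_kE_0Q_k^*-E_k\|\le2K\zeta^{21}.\tag{4.4}$$

The vectors $v\in W$ with $A^\circ v=0$ and $\sum_k\langle v,p_k\rangle\bar s_k=0$ form a subspace of codimension at most $8N$. It meets each of the four eigenspaces of $H|_W$ in dimension at least $\lfloor K/4\rfloor-8N\ge\lceil K/16\rceil$. So it contains an $N'$-block space $V'$.

Every $v\in V'$ equals $\eta^{-1}\sum_k\langle v,p_k\rangle s_k$. Hence the orthogonal projector $\Pi$ onto $V'$ satisfies $\|\Pi x\|\le\eta^{-1}\max_k|\langle x,u_k\rangle|$. Put $x^{(K)}=x$ and $x^{(k)}=P_kx^{(k+1)}$. Since $x^{(k)}\perp u_k$, the Cauchy-Schwarz inequality and Pythagoras' theorem give
$$|\langle x,u_k\rangle|^2\le\|x-x^{(k)}\|^2\le K\sum_j\|x^{(j+1)}-x^{(j)}\|^2=K\big(\|x\|^2-\|Q^*x\|^2\big).$$
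Telescoping yields $\sum_{n\ge0}\|\Pi Q^{*n}x\|^2\le K\eta^{-2}\|x\|^2$. Consequently, the series $T=\sum_{n\ge0}Q^nE'Q^{*n}$ converges, and
$$\|T\|\le K\zeta^{22},\qquad T-QTQ^*=E'.$$

Define $A_k=T+Q_k(E_0-T)Q_k^*$ for $k\le K$. Then $A_0=E_0$ and $A_K=A^\circ+E'$. Moreover, P2 holds, and $A_{k+1}s_k=Ts_k$ gives P3.

By (4.4), $\|A_k-E_k\|\le\zeta^{20}$. Also $\|x_k\|\ge\|z_k\|\ge\zeta$ and $\|x_k-z_k\|\le\sqrt K\eta$. The left-hand side of P4 therefore changes by at most $2\zeta^{20}$. So P1 and P4 follow from their halved versions for the stage.

Finally, put $x_{K+1}=z'$ and $A_{K+1}=A_K$. Since $E_K=0$, we have $\|A_K\|\le\zeta^{20}=\|z'\|^5$. Together with $\zeta^{20}+4\zeta^4\le\zeta^3$, this verifies P1–P4 for the last step. □

*Proof of Theorem 4.1.* Write $R=R_\sigma$. By induction on $k$, we construct a finite pseudo-run, supported in finitely many blocks, with these properties:

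- $\|x_0\|=\xi$, $\|A_0\|\le\xi$, and $\sigma_n(A_0)\le\sigma_n$ for all $n$;
- it ends with a stage of length at least $k$, up to adding a fixed self-adjoint operator that vanishes on the space of that stage;
- its last point has norm at least $\exp(-c_2R(k))$.

Let $\delta\in(0,1/4]$ be an absolute constant fixed below, and let $n$ attain the minimum in (1.3). Since $k^2/n\le R(k)\le ck^\varphi$, we have $n\ge1/\delta$ for $k>k_0(\delta)$. For $k\le k_0(\delta)$, a trivial stage suffices if $c_2$ is large. Now let $k>k_0(\delta)$.

*Case 1: $\lambda_n\le R(n)$.* Apply Proposition 4.5 with
$$N=\lfloor n/4\rfloor,\qquad\ell=64\lceil k/N\rceil,\qquad L=\ell+\lambda_n+\log(1/\xi).$$
Then $A_0$ has rank at most $n$ and norm at most $\min\{\xi,\sigma_n\}$. The negative logarithm of the last norm is at most $c(\xi)\,k(k/n+\lambda_n)\le c(\xi)R(k)$.

*Case 2: $R(n)<\lambda_n$.* Take the pseudo-run for $m=\lceil\delta n\rceil\le2\delta n$, and let $\zeta$ be the norm of its last point. Apply Lemma 4.6 to its last stage, with $N'=\lceil m/16\rceil$ and with $W$ made of unused blocks. Continue with a stage in $V'$ from Proposition 4.5, with initial norm $\zeta^4$ and
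$$\ell=64\lceil k/N'\rceil,\qquad L=\ell+66\log(1/\zeta).$$
The fixed operators vanish on all subsequent points and steps, so adding them preserves P1–P4.

By Lemma 3.3, $R(m)\le2\delta R(n)$. With an absolute $c$, the negative logarithm of the new last norm is thus at most
$$c\Big(\frac{k^2}m+kc_2R(m)\Big)\le\frac c\delta\,\frac{k^2}n+2c\delta\,c_2kR(n).$$
This is at most $c_2R(k)$ if $2c\delta\le1$ and $c_2\ge c/\delta$. The induction is complete.

The last operator of the pseudo-run annihilates its last point. Hence (4.1) holds with $\alpha_j=\|x_j\|^2$, including the appended step to zero. Lemma 4.3 gives a problem that satisfies A1 and A2 on the unit ball, with $x^*=0$ and $Z(x^*)=0$. By P1–P3, $\|A_{j+1}\|\le\|A_j\|+2\|x_{j+1}\|^4$, so $\|A_j\|\le2\xi$ and $B_j\succeq\frac1{20}I$. The method is therefore well defined, generates this sequence, and satisfies A4 with $\nu=1/2$ and $\beta=1$. □

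## 5. Super-linear convergence of the globalized method

We recall Algorithm 1 of [9], with tolerance zero and now in a Hilbert space.

**Algorithm 1.** Choose $x_0$, a self-adjoint $A_0$, $\alpha_0>0$, parameters $\rho,p,\theta\in(0,1)$ and $\Theta>1$. While $g_k=J'(x_k)\ne0$:

1. Try to solve $B_ks_k=-g_k$. Put $\mathrm{pred}_k=\frac{\alpha_k}2\|s_k\|^2-\frac12\langle g_k,s_k\rangle$ and $\mathrm{ared}_k=J(x_k)-J(x_k+s_k)$.
2. The step is *successful* if a solution exists, $\mathrm{pred}_k>p\|g_k\|\|s_k\|$ and $\mathrm{ared}_k>\rho\,\mathrm{pred}_k$. In this case, set $x_{k+1}=x_k+s_k$ and $\alpha_{k+1}=\theta\alpha_k$, and perform the PSB update with (1.2).
3. Otherwise set $x_{k+1}=x_k$, $A_{k+1}=A_k$ and $\alpha_{k+1}=\Theta\alpha_k$.

Let $\mathcal S$ be the set of successful indices. The difficulty is that $B_k$ may be indefinite or singular, while unsuccessful steps do not improve $A_k$.

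**Theorem 5.1** (Super-linear convergence for large compact errors). *Let $F\in C^2(X,Y)$ satisfy A1 on every ball, and let A2 and A3 hold. Consider a non-terminating run of Algorithm 1. Suppose that $J$ is strongly convex or that $x^*$ is an accumulation point of $\{x_k\}$ in norm. If*
$$p<\frac{\sqrt\kappa}{1+\kappa}\qquad\text{and}\qquad\frac{\log\Theta}{\log\theta}\notin\mathbb Q,$$
*then $x_k\to x^*$, $\alpha_k\to0$, the set $\mathcal S$ has positive lower density, and*
$$\lim_{\mathcal S\ni k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=0.$$

*Proof. Step 1: Linear convergence.* The values $f_k=J(x_k)-J(x^*)$ are non-negative and non-increasing. Choose a ball around $x^*$ on which $J$ is strongly convex. In the strongly convex case, let it contain the initial level set. In this ball, $\|g_k\|^2\asymp f_k\asymp\|e_k\|^2$. For $k\in\mathcal S$ with $x_k$ in the ball, we have
$$f_k-f_{k+1}\ge\rho p\|g_k\|\|s_k\|,\qquad\text{and hence}\qquad\|s_k\|\le c\big(\sqrt{f_k}-\sqrt{f_{k+1}}\big).\tag{5.1}$$
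In the accumulation case, summing (5.1) from an iterate close to $x^*$ shows that all later iterates stay in the ball. In both cases, $\sum_{\mathcal S}\|s_k\|<\infty$.

By (2.1), (3.1) and the Lipschitz continuity of $Z$, each successful step increases $\|A_k-Z(x_k)\|$ by at most $c\|s_k\|$. So $A_k$ is bounded. For large $\alpha_k$, each of $\mathrm{pred}_k$, $\mathrm{ared}_k$ and $\|g_k\|\|s_k\|$ then equals $\alpha_k^{-1}\|g_k\|^2(1+O(\alpha_k^{-1}))$, and the step is successful. Thus $\alpha_k$ is bounded, which forces $\mathcal S$ to have positive lower density.

Now $\|g_k\|\le c\|s_k\|$ on $\mathcal S$. By (5.1), $f_k$ decreases by a fixed factor at every late successful step. Therefore $x_k\to x^*$ and $\sum_{\mathcal S}\|e_k\|<\infty$. Moreover, $\|e_j\|\le c\|e_k\|$ for $j\ge k$ and large $k$.

By (3.2), Corollary 2.3 applies to the successful steps. It gives $\|E_{k+1}-E_k\|\to0$ and $\sup_k\Phi_\tau(E_k)<\infty$ for every $\tau$. Together with (3.3), it also gives
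$$E_ks_k=o(\|e_k\|),\qquad He_{k+1}=-\alpha_ks_k+o(\|e_k\|)\qquad(k\in\mathcal S).\tag{5.2}$$
It therefore suffices to show that $\alpha_k\to0$.

*Step 2: If $\alpha_k\to a>0$ along a sequence of unsuccessful indices, then $\operatorname{dist}(0,\operatorname{spec}B_k)\to0$ along it.*

Suppose not, and pass to a subsequence on which $B_k^{-1}$ is bounded. By a diagonal argument, we may assume for each $i\ge1$ that the parameter of the $i$-th successful step after $k$ converges to some $a_i$. These limits are bounded, and $a_i\ge\theta^{i-1}a>0$.

By (5.2), the $m$-th successful step after $k$ equals
$$-a_1\cdots a_{m-1}\,H\prod_{i\le m}(H+a_iI)^{-1}e_k+o(\|e_k\|).$$
Its image under $E_k$ is $o(\|e_k\|)$, because only $m-1$ updates of vanishing norm lie in between.

Let $\mathcal F$ be the set of continuous real functions $f$ on $\operatorname{spec}H$ with $E_kf(H)e_k=o(\|e_k\|)$ along the subsequence. This is a closed subspace in the supremum norm. We have just seen that it contains $\lambda\mapsto\lambda/\prod_{i\le m}(\lambda+a_i)$ for all $m\ge1$.

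Let $\mu$ be a finite signed measure that annihilates $\mathcal F$. The function $\psi(z)=\int\lambda(\lambda+z)^{-1}\,d\mu(\lambda)$ is analytic for $\operatorname{Re}z>-1/\|H^{-1}\|$. Its divided difference at $a_1,\dots,a_m$ vanishes for every $m$. So $\psi$ has infinitely many zeros, counted with multiplicity, in a compact set, and $\psi\equiv0$. By the Hahn-Banach theorem, $\lambda/(\lambda+a)$ belongs to $\mathcal F$.

For $\bar s_k=-(H+aI)^{-1}He_k$, it follows that $B_k\bar s_k+g_k=o(\|e_k\|)$. Hence $s_k=\bar s_k+o(\|e_k\|)$. Both $\mathrm{pred}_k$ and $\mathrm{ared}_k$ then equal
$$\tfrac12\langle\bar s_k,(H+2aI)\bar s_k\rangle+o(\|e_k\|^2).$$
The operator $H+aI$ has condition number at most $\kappa$, so the Kantorovich inequality gives
$$\tfrac12\langle\bar s_k,(H+aI)\bar s_k\rangle\ge\frac{\sqrt\kappa}{1+\kappa}\|\bar s_k\|\|He_k\|.$$
Both tests of Algorithm 1 are thus eventually passed, a contradiction.

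*Step 3: Counting unsuccessful steps.* Put $\lambda_*=1/\|H^{-1}\|$. Since $\Phi_{\lambda_*/4}(E_k)$ is bounded, there is an $r$ such that each $E_k$ has at most $r$ singular values of size at least $\lambda_*/2$. By the min-max principle, $H+E_k$ has at most $r$ spectral points below $\lambda_*/2$. Fix $m>r$ with $\theta^{m-r}\Theta^r\le1/2$.

Suppose that $\bar\alpha=\limsup\alpha_k>0$. Choose a subsequence along which $\alpha_{k+m}\to\bar\alpha$ and the pattern of successes among the steps $k,\dots,k+m-1$ is fixed. Then $\alpha_{k+j}\to\bar\alpha_j>0$ for $0\le j\le m$. By the irrationality assumption, these limits are pairwise distinct.

We have $\|B_{k+j}-(H+E_k+\bar\alpha_jI)\|\to0$. If position $j$ is unsuccessful, Step 2 therefore shows that
$$\operatorname{dist}\big(-\bar\alpha_j,\operatorname{spec}(H+E_k)\big)\to0.$$
This is possible for at most $r$ positions. Hence $\bar\alpha=\bar\alpha_m\le\theta^{m-r}\Theta^r\bar\alpha_0\le\bar\alpha/2$, a contradiction. □

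The arithmetic condition cannot be removed.

**Proposition 5.2.** *Let $\log\Theta/\log\theta$ be rational, let $\rho\in(0,1)$, and let $0<p<1/2$. There are a finite dimensional problem with strongly convex $J$ and $\kappa=1$, and initial data, such that all other hypotheses of Theorem 5.1 hold but $\inf_k\|e_{k+1}\|/\|e_k\|>0$.*

*Proof.* Let $i,l\ge1$ be the smallest integers with $\theta^i\Theta^l=1$. Then the numbers $1,\theta,\dots,\theta^{i-1},\Theta^{-1},\dots,\Theta^{-l}$ are distinct. On $\mathbb R\times\mathbb R^l$, take $H=I$ and the constant sequence of operators
$$A=\operatorname{diag}(0,\,-1-\Theta^{-1},\dots,-1-\Theta^{-l}).$$
For small $t_0>0$, put
$$a_k=\theta^{\,k\bmod i},\qquad t_{k+1}=\frac{a_k}{1+a_k}t_k,\qquad x_k=(t_k,t_k^6,\dots,t_k^6).$$
These data satisfy P1–P3 and (4.1) with the parameters $a_k$. Let $F$ be the map constructed in Lemma 4.3. Here $w_k=O(t_k^3)$. We have $J''=I+O(t_0)$ everywhere, so $J$ is strongly convex. Moreover, $J(x)=\frac12\|x\|^2$ for $\|x\|\ge2t_0$.

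At $x_k$ with parameter $a_k$, the system matrix is invertible and the step is $s_k$. Up to factors $1+O(t_0)$, the predicted and actual reductions equal $(\frac12+a_k)\|s_k\|^2$, and $\|J'(x_k)\|\|s_k\|$ equals $(1+a_k)\|s_k\|^2$. So this step is successful.

Now suppose that $s$ solves the system at $x_k$ with parameter $\Theta^{-j}$, where $1\le j\le l$. Subtracting the two systems in the $j$-th coordinate of $\mathbb R^l$ gives
$$w_{k,j}\langle w_k,s-s_k\rangle=(a_k-\Theta^{-j})(t_{k+1}^6-t_k^6).$$
Thus $\|s-s_k\|$ is bounded below by a positive constant independent of $k$ and $t_0$. For small $t_0$, this implies $J(x_k+s)>J(x_k)$. The step is therefore unsuccessful, whether or not the system is solvable.

Started with $x_0$, $A$ and $\alpha_0=1$, Algorithm 1 alternates forever between $i$ successful and $l$ unsuccessful steps. It visits the points $x_k$, and $t_{k+1}/t_k\ge\theta^i/2$. □

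**Remark 5.3.** If only finitely many steps are unsuccessful in Theorem 5.1, then a tail of the run satisfies Assumptions 3.1, and Theorem 3.5 gives its rate. Without this condition we claim no explicit rate for Algorithm 1.

## 6. Conclusion

Under Assumptions 3.1, the recursion (1.3) gives the worst-case local speed of the RSE-PSB method for every singular value bound on a compact initial error, up to a constant factor in the exponent. Under the other hypotheses of Theorem 5.1, super-linear convergence of the successful steps of the globalized method is guaranteed for compact errors of any size exactly when $\log\Theta/\log\theta$ is irrational. Thus $\theta=1/2$, $\Theta=3$ has this guarantee, whereas $\theta=1/2$, $\Theta=4$ does not.

Both results need a boundedly invertible Hessian at the minimizer, as does the local theory of [9]. The case of a non-invertible Hessian and the optimal constant in the exponent are not settled here.
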